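# The Complexity of Multiday User Equilibrium with Different Planning Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commuters who dislike changing routes have a reason to plan ahead, and they do not all plan equally far. Wu, Yin, and Lynch introduced the multiday user equilibrium for a common planning length and outlined an extension to different lengths. This paper proves lower bounds for that extension. We study choice among explicitly listed routes, with constant supply and BPR link times, where commuter types may differ in demand, value of time, and inertia. With a common planning length, the equilibrium is unique and can be approximated in polynomial time. With any two fixed distinct lengths, finding an approximate equilibrium is PPAD-complete, even at a small constant tolerance. With unrestricted lengths, deciding whether the average flow on a link is high or low is PSPACE-complete. It remains so when the equilibrium is unique and attracts every trajectory. Daily and weekly planners alone make the long-run outcome of the interaction process PSPACE-hard to predict.

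## 1. Introduction

Network equilibrium is useful to planners partly because it can be computed. When each link time increases with the flow on that link, the Wardrop equilibrium and its logit counterpart solve convex programs (Beckmann, McGuire, and Winsten 1956, Fisk 1980).

Wu, Yin, and Lynch (2022) extended this analysis to commuters who pay a cost for switching routes and therefore plan several days at once. Their multiday user equilibrium (MUE) is a flow pattern that repeats from one planning episode to the next. They proved that it exists and that it typically varies between days, even under constant supply. Their Section 7.2 lets groups plan over different lengths and proposes to look for a pattern that repeats over a common cycle. They expect this to leave the framework essentially intact, and they leave the analysis open.

We show that the extension changes the computational nature of the model. The following example shows where the difficulty starts.

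> **A motivating example.** Weekly planners with logit dispersion 1 and a large switching cost $\epsilon$ choose between a main road and a detour that costs $2\epsilon$ more per day. Taking the detour for one day in midweek requires two switches. On the last day it requires only one, because the switch back lies beyond the horizon. The detour's share is therefore about $e^{-3\epsilon}$ on the last day and $O(e^{-4\epsilon})$ on the others. A large group of such commuters sends one sharp pulse of traffic along the detour each week.
>
> For other weekly planners, the pulse always falls on the last day of an episode. For daily planners, it is a clock. Their inertia stores bits, and shared links let one group read the bits of another. We will show that the clock can make these readings happen in a prescribed order.

Our contributions are as follows. All concern route choice with explicitly listed routes, constant supply, and BPR link times.

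- **One length.** As a benchmark, the MUE is unique and can be approximated in polynomial time (Proposition 2).
- **Any two lengths.** For every fixed pair of distinct lengths, finding an approximate MUE is PPAD-complete, even at a small constant tolerance (Proposition 3).
- **Daily and $N$-day planners.** For every $N\ge3$, predicting long-run flows from given initial data is PSPACE-hard. The flows can take exponentially many episodes to recur even approximately (Proposition 4).
- **Unrestricted lengths.** Distinguishing a high from a low average equilibrium flow on a link is PSPACE-complete, even when the MUE is unique and attracts every trajectory (Proposition 5).

The lower bounds hold both when commuters extrapolate from their previous episode, as Wu et al. propose, and when they anticipate costs correctly. They are worst-case results. The instances give each type at most two routes, but demands, values of time, and inertia weights differ between types by large factors.

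Section 2 reviews related work, and Section 3 states the model. Section 4 defines the equilibrium and gives the benchmark. Section 5 presents the lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1. Traffic Equilibrium and Mean-Field Games

The MUE generalizes the state-dependent stochastic user equilibrium of Castaldi, Delle Site, and Filippi (2019). It is formulated as a mean-field game, where monotone costs usually give uniqueness and convergent algorithms (Lasry and Lions 2007, Perrin et al. 2020, Aydın, Başar, and Saldi 2026).

The closest hardness results for equilibria abandon monotonicity. Yardim, Goldman, and He (2024) prove PPAD-completeness for stationary and finite-horizon mean-field games with general rewards. Klimm and Warode (2020) prove it for multiclass traffic equilibrium with class-specific link costs. In our instances, all commuters face the same increasing link times. We are not aware of an earlier hardness result for the MUE, or of an earlier PSPACE-hardness result for a nonatomic route choice equilibrium with such link times and constant supply.

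### 2.2. Dynamics and Computation

Aggressive learning can be chaotic in nonatomic routing games (Chotibut et al. 2020). Long-run questions about best responses are PSPACE-hard in atomic weighted congestion games (Mirrokni and Skopalik 2009).

Our constructions borrow several ideas. Directing signals through symmetric couplings by writing, holding, and erasing in turn goes back to parametron logic (Goto 1959). The closest proof is that of Goles et al. (2016), who use clocked layers and replicated nodes to show that majority networks with a prescribed update order are PSPACE-complete. The use of primes to obtain a long cycle is classical (Stockmeyer and Meyer 1973). Our PPAD reduction starts from the Pure-Circuit problem of Deligkas et al. (2022). What is new here is that finite-horizon planning itself supplies the clock, the memory, and the one-way influence.

## 3. Model

We use the route choice model of Wu et al. (2022, Section 4.4.1), without tolls and with a planning length for each type.

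### 3.1. Model Setting

Link $l$ has the BPR travel time $t_l(v)=t_l^0+\beta_lv^4$ at flow $v$, where $t_l^0,\beta_l>0$. Each commuter type $i$ has:

- an explicitly listed set $\mathcal S^i$ of routes between its origin and destination;
- a demand $\xi_i>0$, a value of time $\kappa_i>0$, and a dispersion parameter $\theta_i>0$;
- an inertia weight $\epsilon_i\ge0$, paid at each change of route;
- a planning length $N_i\ge1$.

The episodes of type $i$ consist of the days $jN_i+1,\dots,(j+1)N_i$ for $j\ge0$. Planning lengths are written in unary, and all other data are rational. Let $\bar N=\max_iN_i$, and let $L$ be the least common multiple of the $N_i$.

On day $n$, type $i$ has route distribution $\mu_n^i$, and $\mu_n=(\mu_n^i)_i$. Link flows and route costs are
$$v_l(\mu_n)=\sum_i\xi_i\sum_{s\in\mathcal S^i:\,l\in s}\mu_n^i(s),\qquad f^i(s,\mu_n)=\kappa_i\sum_{l\in s}t_l(v_l(\mu_n)).$$

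### 3.2. Individual Behavior

Before an episode begins, type $i$ forecasts the costs of each of its days by
$$\hat f_n^i(s)=f^i(s,\mu_{n-\ell N_i}),\qquad \ell\in\{0,1\}.\tag{1}$$
The *lagged rule* $\ell=1$ uses the type's previous episode, as in Wu et al. The *foresight rule* $\ell=0$ uses the costs that actually occur. Unless we say otherwise, each result holds for both rules.

Commuters minimize their entropy-regularized cost over the episode. The value of using route $s$ on day $n$ is
$$V_n^i(s)=\begin{cases}\hat f_n^i(s),&N_i\mid n,\\[2pt] \hat f_n^i(s)-\dfrac1{\theta_i}\ln\sum_{s'}e^{-\theta_i(\epsilon_i\mathbf 1[s'\ne s]+V_{n+1}^i(s'))},&\text{otherwise.}\end{cases}\tag{2}$$
On the last day we have dropped a constant that does not depend on $s$. A commuter who used $s$ on day $n-1$ chooses $s'$ on day $n$ with probability
$$\pi_n^i(s'\mid s)\propto e^{-\theta_i(\epsilon_i\mathbf 1[s'\ne s]+V_n^i(s'))}.\tag{3}$$

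### 3.3. Population Behavior

The distributions evolve by
$$\mu_n^i(s')=\sum_s\mu_{n-1}^i(s)\,\pi_n^i(s'\mid s).\tag{4}$$

## 4. Multiday User Equilibrium

### 4.1. Interaction Process

A *trajectory* is a sequence of distributions $(\mu_n)_{n>-\bar N}$ that satisfies (1)–(4) for all $n\ge1$. The days $n\le0$ are its *initial data*. In a *$\delta$-trajectory*, the two sides of (4) may differ by at most $\delta$ for each $i$, $s'$, and $n$.

### 4.2. Definition

**Definition 1.** An MUE is an $L$-periodic trajectory. A $\delta$-MUE is an $L$-periodic $\delta$-trajectory.

For a common planning length, both rules give the MUE of Wu et al. For different lengths, the lagged rule gives the steady state described in their Section 7.2. The example there has lengths 3 and 6 in our convention, which does not count day 0.

**Proposition 1.** *Every instance has an MUE, and any initial data start a trajectory.*

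### 4.3. A Common Planning Length

**Proposition 2.** *Suppose all types have the same planning length. Then the MUE is unique. It can be computed within sup-norm distance $\alpha$ in time polynomial in the input size and $\log(1/\alpha)$. Under the foresight rule, every trajectory converges to it.*

Different lengths are also harmless under foresight if there is no inertia. The logarithm in (2) is then independent of $s$, so each day is the ordinary logit equilibrium. The next section combines inertia with different lengths.

## 5. System Patterns under Different Planning Lengths

Call an instance *binary* if every type has at most two routes and $\theta_i=1$.

### 5.1. Two Planning Lengths

**Proposition 3.** *Fix integers $1\le a<b$. There is a constant $\delta>0$ such that finding a $\delta$-MUE is PPAD-hard for binary instances with planning lengths $a$ and $b$. The numerical data can be restricted to a finite set that depends only on $a$ and $b$. For every fixed finite set of planning lengths, finding a $\delta$-MUE is in PPAD, even when $\delta$ is part of the input.*

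The proof uses the fact that planners of different lengths weigh a periodic cost differently against a steady one. A chain that alternates the two lengths magnifies this difference until influence passes essentially in one direction.

In particular, no extension of the fictitious play algorithm of Wu et al. reaches this tolerance in polynomial time, unless every problem in PPAD can be solved in polynomial time.

### 5.2. Asymptotic Pattern

One might instead run the interaction process and study its long-run averages. This is also hard.

**Proposition 4.** *Fix $N\ge3$. There is a constant $\delta>0$ such that the following hold for binary instances with planning lengths $1$ and $N$ and numerical data from a fixed finite set.*

1. *Given an instance, initial data, and a link, it is PSPACE-hard to distinguish two cases. In the first, the lower limit of the link's time-averaged flow is at least $0.6$ in every $\delta$-trajectory from these data. In the second, the upper limit is at most $0.01$ in every such $\delta$-trajectory.*
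2. *For every $m\ge1$, there are an instance with $O(m)$ types and initial data from which every $\delta$-trajectory satisfies*
$$\|\mu_{n+jN}-\mu_n\|_\infty\ge0.9\qquad\text{for all }n\ge0\text{ and }1\le j<2^m.$$

Every MUE of these instances has period $N$, so the trajectories in part 2 do not converge to an MUE.

### 5.3. Unrestricted Planning Lengths

Our main result shows that the difficulty remains when there is no question of selecting or reaching an equilibrium.

**Definition 2.** The input of *Average Flow* is an instance, a link $l$, and a rational $\delta>0$. It is promised that $L^{-1}\sum_{n=1}^Lv_l(\mu_n)$ is either at least $0.6$ in every $\delta$-MUE or at most $0.01$ in every $\delta$-MUE. The task is to decide which.

**Proposition 5.** *Average Flow is PSPACE-complete. It is PSPACE-hard even for binary instances that have exactly one MUE $\mu^*$ and in which every trajectory satisfies $\|\mu_n-\mu_n^*\|_\infty\to0$.*

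The cycle $L$ can be exponentially long, so listing the MUE is clearly expensive. Proposition 5 says more: unless P = PSPACE, no polynomial-time method estimates even one average link flow within $1/4$.

## 6. Conclusion and Future Work

The MUE continues to exist when commuters plan over different lengths, but it becomes hard to compute. One length gives a convex program, any two give a PPAD-complete problem, and unrestricted lengths give a PSPACE-complete one. No tolls or changes in supply are needed, because the between-day variation found by Wu et al. provides the timing.

Our instances use large parameter ranges and prescribed route sets, which need not contain every path. It remains open whether hardness persists with affine link times, or with a common value of time and inertia weight. We also do not know whether Proposition 4 holds for every pair of lengths.

## Appendix A. Notation Table

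| Symbol | Meaning |
|---|---|
| $\sigma(t)$ | $1/(1+e^{-t})$ |
| $\pm c$ | A term of absolute value at most $c$ |
| $x_i(n)$ | Share of a two-route type $i$ on its route 1 |
| $h_i(n)$ | The *drive* $\hat f_n^i(0)-\hat f_n^i(1)$ toward route 1 |
| $D_i$ | $\limsup_n\lvert x_i(n)-x_i'(n)\rvert$ for two trajectories |
| $D$ | $\max_iD_i$ |
| $K$ | The constant 32 |

Lipschitz constants refer to the sup norm on shares.

## Appendix B. Building Blocks

### B.1. Two-Route Types

Every constructed type has $\theta_i=1$ and its own origin and destination. A type with one route is a constant flow. For a type with routes 0 and 1, omit the index $i$ and put $H(n)=V_n(0)-V_n(1)$. Equation (2) becomes
$$H(n)=\begin{cases}h(n),&N_i\mid n,\\ h(n)+\psi(H(n+1)),&\text{otherwise,}\end{cases}\qquad \psi(H)=\ln\frac{e^{-\epsilon}+e^H}{1+e^{H-\epsilon}}.\tag{5}$$
In a $\delta$-trajectory,
$$x(n)=x(n-1)\,\sigma(H(n)+\epsilon)+(1-x(n-1))\,\sigma(H(n)-\epsilon)\pm\delta.\tag{6}$$
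Note that $\psi(0)=0$ and
$$0\le\psi'(H)=\sigma(H+\epsilon)-\sigma(H-\epsilon)\le\tanh(\epsilon/2)\le1-e^{-\epsilon}.$$

**Lemma 1.** *For two trajectories, $D_i\le N_ie^{\epsilon_i}\limsup_n|h_i(n)-h_i'(n)|$.*

*Proof.* By (5), $|H(n)-H'(n)|$ is at most the sum of $|h-h'|$ from day $n$ to the end of its episode. By (6),
$$|x(n)-x'(n)|\le(1-e^{-\epsilon})|x(n-1)-x'(n-1)|+|H(n)-H'(n)|.$$
Take upper limits. ∎

We specify a network by listing its *shared links*, the *delay* $\beta_lv^4$ of each, the routes that use each, and a rational *offset* for each two-route type.

To realize such a list, give every shared link two new nodes and free-flow time 1. Each route runs from its origin through its shared links, in a fixed global order, to its destination. Private connector links fill the gaps. Their positive free-flow times can be chosen so that
$$h_i(n)=\text{offset}_i+\kappa_i\,(\text{delay on route 0}-\text{delay on route 1}),$$
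with delays evaluated on day $n-\ell N_i$.

The connector delays add to $h_i$ a function of $x_i$ whose size and Lipschitz constant tend to zero with the connector coefficients $\beta_l$. We choose these coefficients last, small enough to be absorbed in the error terms below.

Flows are bounded by demands. Hence the contribution of any given links to $h_i$, and its Lipschitz constant, can be made as small as we wish by reducing $\kappa_i$. The offset can be kept fixed, and no other type's drive function changes.

### B.2. Clocks

**Lemma 2.** *Let a type have planning length $p\ge2$ and $k:=e^{-\epsilon}\le1/200$. Suppose its drive is $-2\epsilon\pm k$ on every day and $\delta\le k^4$. Call it on time on day $n$ if*
$$k^{-3}x(n)=\mathbf 1[p\mid n]\pm10k.$$
*In every $\delta$-trajectory it is on time from day 5. If it is on time on a day $n\ge0$, it remains so.*

*Proof.* If $H\le-2\epsilon+1$, then $\psi(H)\le\ln(k+e^H)\le-\epsilon+\ln2$. Backward induction in (5) gives $H(n)=-2\epsilon\pm k$ when $p\mid n$, and $H(n)\le-3\epsilon+1$ otherwise. Hence
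$$k^{-3}\sigma(H(n)-\epsilon)=\mathbf 1[p\mid n]\pm3k,\qquad \psi'(H(n))\le3k.$$
For $Y(n)=k^{-3}x(n)$, equation (6) gives
$$|Y(n)-\mathbf 1[p\mid n]|\le4k+3kY(n-1).$$
So the type is on time on day $n$ whenever $Y(n-1)\le2$. Starting from $Y(0)\le k^{-3}$, we obtain in turn $Y(1)\le4k^{-2}$, $Y(2)\le13k^{-1}$, $Y(3)\le41$, and $Y(4)\le2$. ∎

Take $\epsilon$ to be an integer and the offset to be $-2\epsilon$. Let the demand be $\Xi$ times an integer within 1 of $k^{-3}$. When the type is on time, its flow on route 1 is $\Xi(\mathbf 1[p\mid n]\pm11k)$. We call it a *$p$-clock of amplitude $\Xi$*. Once its links and their users are fixed, a small value of time ensures the hypothesis on its drive.

### B.3. Detectors and Timers

Fix $N\ge3$ and a tolerance $\eta>0$. A *signal type* is a daily planner with a given demand. Its route 1 contains one given shared link, its *output link*, whose delay and other users are also given. We need two kinds.

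- A *detector* for $R$ distinct lengths, each at least 2, is on time on day $n$ if $x(n)=\mathbf 1[\text{all these lengths divide }n-\ell]\pm\eta$.
- *Timer $j$*, for $1\le j\le N$, is on time on day $n$ if $x(n)=\lambda_j^m\pm(m+1)\eta/N$. Here $\lambda_j=\sigma(j)$ and $m=(n-\ell)\bmod N$.

**Lemma 3.** *One can add private clocks and choose the remaining parameters and $\delta>0$ so that the following hold.*

1. *In every $\delta$-trajectory, the signal type and its clocks are on time from day $N+5$. If they are all on time on a day $n\ge0$, they remain so.*
2. *For any two trajectories, $D_i\le D/2$ for the signal type and each of its clocks.*

*A timer uses one $N$-clock, and a detector uses one clock for each of its lengths. With the other data fixed, a detector's parameters and $\delta$ are ratios of integers that are polynomially bounded in its largest length.*

*Proof.* Let the signal type have demand $\xi$ and value of time $\kappa$, and let its $R$ clocks have amplitude $\Xi'$. For a timer, $R=1$. Place one link with delay $(F/\kappa)(v/\Xi')^4$ on route 0 of the signal type and on route 1 of each clock.

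Let $\nu(n)$ be the number of clock lengths that divide $n$. When the clocks are on time, $v/\Xi'=\nu(n)\pm(11kR+\xi/\Xi')$. Given $F$ and $0<\omega\le1$, take $\kappa$ small, then $\Xi'$ large, then $k$ small. This ensures
$$h(n)=\text{offset}+F\nu(n-\ell)^4\pm\omega$$
whenever the clocks are on time on day $n-\ell$. On those days it also makes $h$ $\omega$-Lipschitz in the shares of all types other than the clocks.

For a detector, take inertia 1 and offset $F(\frac12-R^4)$. Then $h(n)\ge F/2-1$ if $\nu(n-\ell)=R$, and $h(n)\le-F/2+1$ otherwise. By (6), it is on time for large $F$ and small $\delta$.

For timer $j$, take inertia $\zeta$, offset $j-\zeta$, and $F=3\zeta$. For large $\zeta$ and small $\omega$ and $\delta$, equation (6) gives
$$x(n)=\begin{cases}1\pm\eta/N,&N\mid n-\ell,\\ \lambda_jx(n-1)\pm\eta/N,&\text{otherwise.}\end{cases}$$
Together with Lemma 2, this proves part 1.

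For part 2, let $\epsilon$ be the signal type's inertia and require $\omega\le e^{-\epsilon}/4$. Let $\Lambda\ge1$ bound the Lipschitz constant of its drive in the clock shares. By Lemma 1, small enough values of time for the clocks give $D_i\le D/(4e^\epsilon\Lambda)$ for each clock. Lemma 1 then bounds the signal type's $D_i$ by $e^\epsilon\omega D+D/4\le D/2$.

A bounded number of choices was made. Each requires only a bound polynomial in the largest length and in the earlier choices and their reciprocals. This proves the last claim. ∎

### B.4. Circuits and Registers

A *circuit* is a finite set of nodes in which each node $g$ reads some other nodes, each at most once and either directly or negated. Cycles are allowed. Each node has a threshold $\tau_g\in\{\frac13,\frac23\}$.

Given values $X_{g'}\in[0,1]$, the *input* $u_g$ is the sum of $X_{g'}$ over the nodes read directly and of $1-X_{g'}$ over those read negated. The circuit has *degree* $\Delta$ if each node reads, and is read by, at most $\Delta$ nodes. It is *layered* if its nodes form layers $0,\dots,N-1$ and layer $r$ reads only layer $r-1$. Layer indices are taken modulo $N$.

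We represent each node by $K$ daily planners of unit demand, its *registers*. Their mean share is $X_g(n)$, and these values determine $u_g(n)$. Day $n$ has *phase* $\varphi(n)=(n-2\ell)\bmod N$.

The construction has an optional *restart*, given by a set of primes exceeding $N$ and a bit for each node of layer 0. In that case $L$ is $N$ times the product of the primes, and $n$ is a *restart day* if $L\mid n-2\ell$. Restart days have phase 0.

**Lemma 4.** *Fix $N\ge3$ and $\Delta\ge1$. There is $0<\rho\le1/(200N\Delta)$ such that every layered circuit of degree $\Delta$ can be converted in polynomial time into a binary instance and a $\delta>0$ with the following properties.*

*Call day $n$ ready if all signal types and clocks are on time and all registers of layer $\varphi(n)+1$ have share at most $\rho$. In every $\delta$-trajectory, day $N+6$ is ready. If day $n-1\ge0$ is ready, then so is day $n$, and the following hold with $r=\varphi(n)$.*

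1. *Registers outside layers $r$ and $r+1$ satisfy $|x_i(n)-x_i(n-1)|\le\rho$.*
2. *Unless $n$ is a restart day, every register $i$ of a node $g$ in layer $r$ satisfies*
$$u_g(n-1)\le\tau_g-\tfrac18\ \Rightarrow\ x_i(n)\ge1-2\rho,\qquad u_g(n-1)\ge\tau_g+\tfrac18\ \Rightarrow\ x_i(n)\le2\rho.$$
3. *On a restart day, each register of layer 0 is within $\rho$ of its node's bit.*

*Without a restart, the only planning lengths are $1$ and $N$, and there are $O(1)$ types per node. In that case $\delta$ and all numerical data come from a finite set depending only on $N$ and $\Delta$.*

*Proof.* Let $Q$ be a large integer depending only on $N$ and $\Delta$. Put
$$M=Q^N,\qquad z=Q^{4N+1},\qquad\gamma=Q/512,\qquad\rho=2e^{-\gamma},$$
and require $\delta\le e^{-\gamma}$. Registers have value of time 1, inertia $z$, and offset 0. We describe the links of a register $i$ of a node $g$ in layer $r$. All of its signal types are private.

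*Input link.* This link lies on route 1 of $i$. For each node that $g$ reads, it also lies on a route of each of that node's $K$ registers: route 1 if the node is read directly, and route 0 if negated. These users contribute the flow $Ku_i$, where
$$u_i=u_g+x_i/K\le\Delta+1.$$
For $r\ge1$, the delay is $Q^{N-r}(v/K)^4$. For $r=0$, the delay is $(v/K)^4$, and the link is also the output link of a detector for $\{N\}$ with demand $KM$. Define
$$T_0(u)=(M+u)^4,\qquad T_r(u)=Q^{N-r}u^4\quad(1\le r\le N-1).$$

*Bias links.* We want to add to the drive the function of the phase
$$b_i(\varphi)=\begin{cases}z+T_r(\tau_g),&\varphi=r,\\-2z,&\varphi=r-1,\\0,&\text{otherwise.}\end{cases}$$
The Vandermonde matrix $(\lambda_j^{4\varphi})$, with $1\le j\le N$ and $0\le\varphi\le N-1$, is invertible. So there are nonzero rationals $c_j=O(z)$ with $\sum_jc_j\lambda_j^{4\varphi}=b_i(\varphi)\pm\frac12$ for all $\varphi$.

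For each $j$, add timer $j$ with demand $\Xi\ge1$ and an output link with delay $|c_j|(v/\Xi)^4$. Place this link on route 0 of $i$ if $c_j>0$, and on route 1 otherwise.

*Restart link.* If there is a restart and $r=0$, add a detector of demand $\Xi$ for the set consisting of $N$ and the primes. Its output link has delay $4z(v/\Xi)^4$. If the bit of $g$ is 1, place it on route 0 of $i$ and put $\varsigma_i=1$. If the bit is 0, place it on route 1 and put $\varsigma_i=-1$. All other registers have $\varsigma_i=0$.

*The drive.* After fixing $Q$, take $\Xi$ large and $\eta$ small, and apply Lemma 3. Whenever the signal types are on time on day $n-\ell$,
$$h_i(n)=b_i(\varphi(n))-I_i(n)+B_i(n)+4z\varsigma_i\mathbf 1[L\mid n-2\ell]\pm1.\tag{7}$$
Here $I_i(n)=T_r(u_i(n-\ell))$, except that $I_i(n)=u_i(n-\ell)^4$ if $r=0$ and $\varphi(n)\ne0$. The term $B_i(n)$ is a signed sum of at most $K\Delta$ terms $I_{i'}(n)$ from layer $r+1$.

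For large $Q$, we have $I_i+|B_i|+T_r(\tau_g)+1=O(Q^{4N})\le z/2$ on all days. In phase $r$ there is the sharper bound
$$|B_i(n)|\le CQ^{N-r-1},\qquad C=K\Delta(\Delta+1)^4.\tag{8}$$
For $r\le N-2$, this follows from the definition of $T_{r+1}$. For $r=N-1$, it holds because the phase is not 0.

Registers plan daily, so $H=h$ in (6). There are four cases.

- *Erase* ($\varphi(n)=r-1$). Here $h_i\le-3z/2$, so $x_i(n)\le\rho$. With Lemma 3, this proves the claims about ready days.
- *Hold* ($\varphi(n)\notin\{r-1,r\}$). Here $|h_i|\le z/2$, which gives property 1.
- *Restart* ($r=0$ on a restart day). Here $\varsigma_ih_i\ge5z/2$, which gives property 3.
- *Write* ($\varphi(n)=r$, not a restart day). Here $h_i+z\ge3z/2$ and
$$h_i-z=T_r(\tau_g)-T_r(u_i(n-\ell))+B_i\pm1.$$

It remains to derive property 2 in the last case. Since $N\ge3$, layer $r-1$ holds on day $n$. For both values of $\ell$, therefore,
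$$|u_i(n-\ell)-u_g(n-1)|\le1/K+\Delta\rho\le1/16.$$
Also $T_r'\ge Q^{N-r}/16$ on $[\frac14,\infty)$, and $\tau_g-\frac1{16}>\frac14$.

Suppose $|u_g(n-1)-\tau_g|\ge\frac18$, and take $Q\ge512(C+1)$. By (8), $h_i-z$ has the sign of $\tau_g-u_g(n-1)$, and
$$|h_i-z|\ge Q^{N-r}/256-CQ^{N-r-1}-1\ge\gamma.$$
If the sign is positive, (6) gives $x_i(n)\ge1-\rho$. If it is negative, (6) gives $x_i(n)\le x_i(n-1)+\rho\le2\rho$, since day $n-1$ was ready. ∎

### B.5. Types with Large Inertia

Fix lengths $a<b$ with $(a,b)\ne(1,3)$. Let $p=b$ if $b\ne2a+1$, and let $p=a$ otherwise. In both cases $p\ge2$.

For $N\in\{a,b\}$, let $\mathcal P_N$ be the set of pairs $(m,j)$, with $1\le m\le N$, such that the last $m$ days of some episode of length $N$ contain exactly $j$ multiples of $p$. We claim that there are distinct positive rationals $w_a$ and $w_b$ with
$$\max_{\mathcal P_N}(j-w_Nm)+\min_{\mathcal P_N}(j-w_Nm)=0.\tag{9}$$

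- If $N=p$, then $j=1$ in every pair, so $w_p=2/(p+1)$.
- If $N=a$ and $p=b$, then $j\in\{0,1\}$. The pair $(1,1)$ occurs in the episode ending on day $L$, and $(a,0)$ occurs in the first episode. So $w_a=1/(a+1)$. This differs from $w_b$ because $b\ne2a+1$.
- If $N=b=2a+1$ and $p=a$, then $|j-m/a|\le1-1/a$ in every pair. The pair $(1,1)$ occurs in the episode ending on day $L$, and $(a-1,0)$ occurs in the episode ending on day $(a-1)b$. So $w_b=1/a$. This differs from $w_a$ because $a\ge2$.

**Lemma 5.** *For every $\eta>0$ there is an integer $A=A(a,b,\eta)>0$ with the following property. Given $C$ and $\eta'>0$, let $\epsilon$ be large enough and let $\delta\le e^{-2\epsilon}$. In a $\delta$-MUE with lengths $a$ and $b$, consider a type with length $N$, inertia $\epsilon$, and $|h(n)|\le C$ for all $n$.*

1. *Its share varies by at most $\eta'$ over the cycle.*
2. *Suppose $h(n)=c+d\,\mathbf 1[p\mid n-\ell N]\pm1$ for all $n$. If $c+w_Nd\ge A$, then $x(0)\ge1-\eta$. If $c+w_Nd\le-A$, then $x(0)\le\eta$.*

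*Proof.* Put $k=e^{-\epsilon}$. Implied constants depend only on $a$, $b$, and $C$. By (5), $|H(n)|\le bC$, and on this range $\psi(H)=H+O(k)$. By (6),
$$x(n)-x(n-1)=k\big[(1-x(n-1))e^{H(n)}-x(n-1)e^{-H(n)}\big]+O(k^2).$$
So the share varies by $O(k)$, which proves part 1. Summing over the cycle and dividing by $k$ gives
$$x(0)=\sigma(Z)+O(k),\qquad Z=\ln\frac{\sum_{n=1}^Le^{H(n)}}{\sum_{n=1}^Le^{-H(n)}}=\max_nH(n)+\min_nH(n)\pm\ln L.$$

In part 2, equation (5) gives, for small $k$,
$$H(n)=m(c+w_Nd)+d(j-w_Nm)\pm(b+1),$$
where $(m,j)$ runs through $\mathcal P_N$ as $n$ runs through the cycle. This holds for both rules, since the lag only shifts the episodes cyclically.

If $c+w_Nd\ge A$, then (9) yields $Z\ge2A-2(b+1)-\ln L$. Choose $A$ so that this implies $\sigma(Z)\ge1-\eta/2$, and then take $k$ small. The other case is symmetric. ∎

## Appendix C. Proofs of the Main Results

### C.1. Results in Section 4

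#### C.1.1. Proof of Proposition 1

On $L$-periodic sequences, the right side of (4) defines a continuous self-map $\Gamma$ of a product of simplices. Brouwer's theorem gives an MUE.

Under the lagged rule, $\pi_n$ depends only on earlier days, so a trajectory is defined recursively. Under foresight, every type ends an episode at each multiple of $L$. Given $\mu_{jL}$, Brouwer's theorem therefore supplies the next $L$ days. ∎

#### C.1.2. Proof of Proposition 2

The argument is an alternating minimization in the style of Csiszár and Tusnády (1984), applied to Fisk's objective on route sequences.

Let $N$ be the common length. Let $P^i$ be a law on sequences $\mathbf s=(s_0,\dots,s_N)\in(\mathcal S^i)^{N+1}$, with marginals $\mu_n^i$. Let $\chi(\mathbf s)$ count the switches in $\mathbf s$. Define
$$\Phi(P)=\sum_{n=0}^N\sum_l\int_0^{v_l(\mu_n)}t_l(v)\,dv+\sum_i\frac{\xi_i}{\kappa_i}\sum_{\mathbf s}P^i(\mathbf s)\Big(\epsilon_i\chi(\mathbf s)+\frac{\ln P^i(\mathbf s)}{\theta_i}\Big).$$
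This function is strictly convex and is unchanged by the time reversal $P\mapsto P^{\rm rev}$. Let $P^*$ be its minimizer. At a positive $P$, its derivative in $P^i(\mathbf s)$ is $(\xi_i/\kappa_i)(G_P^i(\mathbf s)+1/\theta_i)$, where
$$G_P^i(\mathbf s)=\sum_{n=0}^Nf^i(s_n,\mu_n)+\epsilon_i\chi(\mathbf s)+\theta_i^{-1}\ln P^i(\mathbf s).$$

Consider a foresight trajectory. For $j\ge1$, let $P_j$ be the law of the routes used on days $jN,\dots,(j+1)N$. The policies are bounded away from zero, and hence so are the $P_j$.

Substituting (2) and (3) into $\ln P_j^i$ gives a telescoping sum, which shows that $G_{P_j}^i$ depends only on $s_0$. Thus $P_j$ minimizes $\Phi$ among laws with its initial marginals. Since $P_j^{\rm rev}$ has the same initial marginals as $P_{j+1}$,
$$\Phi(P_{j+1})\le\Phi(P_j^{\rm rev})=\Phi(P_j).$$

Let $(P,P')$ be a limit point of $(P_j,P_{j+1})$. Both $G_P^i$ and $G_{P'}^i$ depend only on $s_0$, so $P'$ minimizes $\Phi$ given its initial marginals. The law $P^{\rm rev}$ has the same initial marginals and the same value of $\Phi$. Strict convexity gives $P'=P^{\rm rev}$.

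It follows that $G_P^i$ also depends only on $s_N$. It is therefore constant, and $P=P^*$. Hence $P_j\to P^*$. Under either rule, an MUE is a foresight trajectory with constant $P_j$. This proves uniqueness and convergence.

Finally, $P^*$ is Markov. For a Markov law with two-day marginals $q_n(s,s')$,
$$\sum_{\mathbf s}P\ln P=\sum_s\mu_0(s)\ln\mu_0(s)+\sum_{n=1}^N\sum_{s,s'}q_n(s,s')\ln\frac{q_n(s,s')}{\mu_{n-1}(s)},$$
which is convex in $(q_n)$. So on Markov laws, $\Phi$ is a convex function on an explicit polytope of polynomial dimension. It is exponentially bounded and can be evaluated to any number of bits in polynomial time.

The ellipsoid method minimizes such a function within $\alpha'$ in time polynomial in the input size and $\log(1/\alpha')$ (Grötschel, Lovász, and Schrijver 1988). Convexity of the remaining terms of $\Phi$ gives
$$\Phi(P)-\Phi(P^*)\ge\sum_i\frac{\xi_i}{\kappa_i\theta_i}\,\mathrm{KL}(P^i\,\|\,P^{*i}).$$
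Pinsker's inequality converts this into the required bound on distance. ∎

### C.2. Results in Section 5

For both membership claims we use two properties of the map $\Gamma$ from C.1.1. Its Lipschitz constant is at most exponential in a polynomial of the input size. Its coordinates on day $n$ depend only on days within $\bar N$ of $n$ and can be evaluated to any number of bits in polynomial time. Both follow from (1)–(4).

#### C.2.1. Proof of Proposition 3

*Membership.* For a fixed set of lengths, $L$ is bounded, so $\Gamma$ has polynomial dimension. Extend $\Gamma$ to the unit cube by first projecting onto the simplices. Round its values on a grid, and interpolate linearly on the standard triangulation. Finding a fixed point of such an interpolated map is in PPAD (Papadimitriou 1994). For a grid and rounding with polynomially many bits, the projection of that fixed point is a $\delta$-MUE.

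*The source problem.* Call values $X_g\in[0,1]$ *stable* for a circuit if every node satisfies
$$u_g\le\tau_g-\tfrac18\Rightarrow X_g\ge0.9,\qquad u_g\ge\tau_g+\tfrac18\Rightarrow X_g\le0.1.$$

**Lemma 6.** *Finding stable values for a circuit of degree 2 is PPAD-hard.*

*Proof.* In Pure-Circuit, each node is the output of exactly one gate. Nodes must be assigned values in $\{0,1,\bot\}$ subject to these rules.

- NOT negates its input if that input is 0 or 1.
- NOR outputs 1 if both inputs are 0, and outputs 0 if some input is 1.
- PURIFY has one input and two outputs, at least one of which is 0 or 1. If the input is 0 or 1, both outputs equal it.

This problem is PPAD-complete with in-degrees and out-degrees at most 2 (Deligkas et al. 2022, Corollary 2.3).

Let the output of a NOT or NOR gate read its inputs directly, with threshold $\frac13$. Let the outputs of a PURIFY gate read its input negated, with thresholds $\frac13$ and $\frac23$. Decode values at most $0.1$ as 0, values at least $0.9$ as 1, and all others as $\bot$.

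Since $0.2\le\frac13-\frac18$ and $0.9\ge\frac23+\frac18$, stable values satisfy every rule triggered by Boolean inputs. For PURIFY, the common input $u$ satisfies $u\ge\frac13+\frac18$ or $u\le\frac23-\frac18$, so at least one output is Boolean. ∎

A *copy node* reads one node negated and has threshold $\frac13$. If it obeys the stability implications, it preserves both "at most $0.1$" and "at least $0.9$".

*Lengths $(1,3)$.* Given a circuit of degree 2, form three layers, each with one node for each of its nodes. Layer 1 reads layer 0 as the circuit prescribes. Layer 2 copies layer 1, and layer 0 copies layer 2.

Apply Lemma 4 without a restart. In a $\delta$-MUE, every day is ready by periodicity. Take the values of layer 0 on a day of phase 0 and apply property 2 on the next three days. Since the values recur after three days, they are stable.

*All other pairs.* Use $p$, $w_a$, and $w_b$ from B.5. Write the two weights as $w_-<w_+$, let $\bar w$ be their mean, and put
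$$q=\max\{w_-/\bar w,\ \bar w/w_+\}<1.$$
Choose an even $J\ge2$ and then a rational $\eta>0$ such that
$$2K\Big(2q^J+\frac{4\eta}{1-q}\Big)\le\frac{1-q}{32},\qquad\frac{4J\eta}{1-q}\le\frac1{32}.\tag{10}$$
Let $A$ be given by Lemma 5, and put $S=A/\eta$.

Represent each node $g$ by $K$ *gate types* with unit demand and length $a$, and let $X_g$ be their mean share. Each gate type $i$ has a private chain of types $1,\dots,J$, each with demand $2K$. Odd chain types have the length of weight $w_-$, and even ones have the length of weight $w_+$. Gate and chain types have value of time 1.

Let $Ky_j$ be the flow of chain type $j$ on its route 1, and put
$$y_0=u_g,\qquad y_{J+1}=\tau_g-x_i/K,\qquad E_j=y_{j-1}-y_j.$$
All $y_j$ lie in $[0,2]$. The chain has $J+1$ shared links.

- Link 1 carries route 0 of chain type 1. It also carries the gate types of each node that $g$ reads, through route 1 if read directly and route 0 if negated.
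- Link $j$, for $2\le j\le J$, carries route 1 of chain type $j-1$ and route 0 of chain type $j$.
- Link $J+1$ carries route 1 of chain type $J$, route 1 of $i$, and a constant flow $K(2-\tau_g)$.

These users put the flow $K(2+E_j)$ on link $j$. Add a constant flow $KM$ to each odd link and a private $p$-clock of amplitude $KM$ to each even link. Constant flows are assigned length $a$. Give link $j$ the delay $S_j(v/K)^4/(4M^3)$, where $S_j=S$ for odd $j$ and $S_j=S/\bar w$ for even $j$.

Choose the clocks with $11k\le M^{-2}$. In a $\delta$-MUE they are always on time. Up to an error $O(S/M)$, the delay of link $j$ on day $n$ is then
$$S_j\big(\tfrac M4+2+E_j(n)\big)\quad(j\text{ odd}),\qquad S_j\big(\tfrac M4+2+E_j(n)\big)\mathbf 1[p\mid n]\quad(j\text{ even}).$$
Take $M$ large enough that these errors total at most $\frac13$ in the drive of each gate or chain type. These drives are now bounded by a constant.

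Next take the inertia of these types large. By part 1 of Lemma 5, replacing each $E_j(n)$ by $E_j(0)$ changes each drive by at most $\frac13$. Every such drive therefore has the form required in part 2. From now on, all shares refer to day 0.

Choose each offset to cancel the terms involving $M/4+2$ in $c+w_Nd$. For chain type $j$, this leaves
$$c+w_Nd=\begin{cases}S\big(E_j-\frac{w_-}{\bar w}E_{j+1}\big),&j\text{ odd},\\[3pt] S\frac{w_+}{\bar w}\big(E_j-\frac{\bar w}{w_+}E_{j+1}\big),&j\text{ even}.\end{cases}$$
In both cases this is $E_j-q_jE_{j+1}$, with $0<q_j\le q$, multiplied by a factor of at least $S$.

We claim that $|E_j-q_jE_{j+1}|\le4\eta$. If the difference exceeded $4\eta$, Lemma 5 would give $y_j\ge2-2\eta$. Then $E_j\le2\eta$ and $E_{j+1}\ge-2\eta$, a contradiction. The other sign is symmetric. Iterating the claim gives
$$E_j=q_j\cdots q_J\,E_{J+1}\pm\frac{4\eta}{1-q}\qquad(1\le j\le J).\tag{11}$$
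In particular, $|E_1|\le2q^J+4\eta/(1-q)$ in every chain.

Suppose $|u_g-\tau_g|\ge\frac18$. The sum $\sum_{j=1}^{J+1}E_j=u_g-\tau_g+x_i/K$ has the sign of $u_g-\tau_g$ and modulus at least $\frac3{32}$. By (10) and (11), it is within $\frac1{32}$ of $E_{J+1}$ times a factor in $[1,1/(1-q)]$. Hence $E_{J+1}$ has the sign of $u_g-\tau_g$, and $|E_{J+1}|\ge(1-q)/16$.

The gate type $i$ uses only odd links: link $J+1$ of its own chain, and link 1 of at most $2K$ other chains. So $d=0$ for this type, and (10) gives
$$c=-S\Big(E_{J+1}\pm\frac{1-q}{32}\Big).$$
Thus $c$ has the sign of $\tau_g-u_g$, and $|c|\ge S(1-q)/32\ge A$. By Lemma 5, $x_i\ge1-\eta$ if $u_g\le\tau_g-\frac18$, and $x_i\le\eta$ if $u_g\ge\tau_g+\frac18$.

Since $\eta<0.1$, the values $X_g$ are stable. Every route and link has boundedly many neighbors, so $\delta$ and the finite set of numerical data depend only on $a$ and $b$. ∎

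#### C.2.2. Proof of Proposition 4

*Simulating a machine.* Fix a deterministic one-tape Turing machine that works on $m$ cells. Record the head and state in the cell symbols. One step then replaces the symbol of each cell by a function of that symbol and those of its neighbors. Let $\Sigma$ be this finite alphabet. Halting configurations are left unchanged.

Build a layered circuit with all thresholds $\frac13$.

- Layers $0,\dots,N-2$ have a node for each cell and symbol. For $1\le r\le N-2$, layer $r$ copies layer $r-1$.
- Layer $N-1$ has a node for each cell and each possible content of its neighborhood. It reads, negated, the two or three nodes of layer $N-2$ that describe this content.
- The node of layer 0 for cell $j$ and symbol $s$ reads, directly, those neighborhood nodes of cell $j$ whose next symbol is not $s$.

The degree is at most $3|\Sigma|^3$. Apply Lemma 4.

Suppose that, on a ready day $n$, the registers of layer $\varphi(n)$ are within $2\rho$ of Boolean values of their nodes. Each input of the next layer is then at most $2\Delta\rho$ or at least $1-2\rho$. By property 2, on day $n+1$ each node of that layer takes, within $2\rho$, the NOR of the possibly negated values it reads.

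Encode a configuration by setting to 1 exactly the nodes that describe it. By induction, the network performs one machine step every $N$ days, and errors do not accumulate. By property 1, a register of layer 0 stays within $N\rho\le0.005$ of its written bit for $N-1$ days. On the remaining day its share is at most $\rho$.

Day 0 has phase $0$ or $N-2$. For the initial data, let that layer encode the initial configuration, and set all other registers to 0. Give the signal types and clocks rational shares that are on time on day 0. Use the same distributions on all days $n\le0$. Then day 0 is ready.

*Part 1.* By padding, some fixed machine decides a PSPACE-complete language without leaving its input cells. We may assume that a special symbol appears in cell 1 exactly when it has halted and accepted.

Take a register of the corresponding node in layer 0, and designate a connector on its route 1. The flow on this link equals the register's share. If the machine rejects, the flow never exceeds $0.005$. If it accepts, the flow is eventually at least $0.995$ on $N-1$ of every $N$ days. Since $0.995\cdot\frac23>0.6$, part 1 follows.

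*Part 2.* Use a fixed machine that increments an $m$-bit counter between two end markers, modulo $2^m$, forever. Start it on its cycle of configurations, whose length is at least $2^m$.

On days $n$ and $n+jN$, with $1\le j<2^m$, layer $\varphi(n)$ encodes two different configurations. The encoding in every layer is injective. Some register's shares therefore differ by at least $1-4\rho\ge0.9$. ∎

#### C.2.3. Proof of Proposition 5

*Membership.* Guess an $L$-periodic sequence of distributions one day at a time, with polynomially many bits per entry. Store only the first $2\bar N$ days, the latest $2\bar N+1$ days, a day counter, and the running total of the link flow. This takes polynomial space, because $\log L\le\sum_i\log N_i$.

Evaluate every residual in (4) within $\delta/4$, including those that wrap around the cycle. Accept if all computed residuals have modulus at most $\delta/2$ and the average flow is at least $0.3$.

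Every sequence that passes the residual test is a $\delta$-MUE. A sufficiently fine rounding of an exact MUE passes it. So the procedure can accept exactly in the high case, and Savitch's theorem gives membership in PSPACE.

*Hardness.* Use the machine, circuit, and link from part 1 of Proposition 4, with $N=3$. On $m$ cells, the machine halts within $|\Sigma|^m$ steps. Choose $R=O(m)$ with $2^R\ge100|\Sigma|^m$.

Apply Lemma 4 with a restart. Its primes are the $R$ smallest primes above $N$, and its bits encode the initial configuration. These primes are $O(R\log R)$, so the instance has polynomial size with lengths in unary.

In every $\delta$-MUE, all days are ready. On each restart day, property 3 loads the initial configuration into layer 0. The simulation then runs for $L/N\ge2^R$ periods of $N$ days, until the next restart. If the machine rejects, the designated flow is always at most $0.005$. If it accepts, it has halted in at least 99% of these periods, so the average flow is at least $0.99\cdot0.995\cdot\frac23>0.6$.

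*Uniqueness and attraction.* Take any two trajectories. From the first restart day after day $N+6$, they perform the same Boolean computation. On each later day, every register is in the same one of the four cases in the proof of Lemma 4 for both trajectories.

Those cases show that $h_i+z$ has the same sign in both trajectories and modulus at least $\gamma$. The same is true of $h_i-z$. Since $\sigma'(t)\le e^{-|t|}$, equation (6) gives
$$|x_i(n)-x_i'(n)|\le\alpha_n|x_i(n-1)-x_i'(n-1)|+e^{-\gamma}|h_i(n)-h_i'(n)|,$$
where $\alpha_n=\sigma(h_i(n)+z)-\sigma(h_i(n)-z)\le1$. On erase days, which occur every $N$ days, $\alpha_n\le e^{-\gamma}$.

A register's drive depends only on the shares of registers and signal types, and it has a Lipschitz constant $\Lambda=O(z)$. Indeed, each input link contributes $O(M^4)$. Each bias or restart link has delay $O(z)\cdot(v/\Xi)^4$, where $v/\Xi$ is at most 2 and is 2-Lipschitz in the shares. These bounds do not depend on any parameter chosen after $Q$.

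Unrolling the recursion back to the last erase day gives, for every register,
$$D_i\le e^{-\gamma}(1+N\Lambda)D.$$
Since $\gamma=Q/512$ and $\Lambda=O(Q^{4N+1})$, we may fix $Q$ in Lemma 4 so large that the right side is at most $D/2$. Lemma 3 gives the same bound for all signal types and clocks. Hence $D\le D/2$, so $D=0$.

The distance between any two trajectories therefore tends to zero. By Proposition 1 there is an MUE, so it attracts every trajectory. Two periodic sequences whose distance tends to zero are equal, so this MUE is unique. ∎
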